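# A Short Proof of the Rini–Huppert Inner Bound for the Cognitive Interference Channel with a Common Cognitive Message

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the general inner bound of Rini and Huppert for the discrete memoryless cognitive interference channel in which both receivers decode the cognitive message. The proof uses no rate-splitting, Fourier–Motzkin elimination, typical sets, or covering and packing lemmas. The codebook sizes are given in closed form, and the code is analyzed by one application of Jensen's inequality, following a method of Yassaee, Aref and Gohari. The capacity results of Rini and Huppert for the "very strong interference", "primary decodes cognitive" and semi-deterministic cases follow by substitution. For the scalar complex Gaussian channel we recover capacity to within one bit and to within a factor of two. The same computation gives a gap below 0.695 bits per user when both rates may be reduced.

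## 1 Introduction

In the cognitive interference channel [3], two transmitter/receiver pairs share a medium, and the cognitive transmitter knows the message of the primary one. Rini and Huppert [1] studied the variant in which the primary receiver must also recover the cognitive message. Their central result is a general inner bound, described by five inequalities. Specializations of it supply the achievability part of their capacity results and of their one-bit approximation for the Gaussian channel.

The proof in [1] splits the primary message into three parts. It obtains eight constraints on the partial rates and the binning rate by adapting the analysis of [4], and then applies Fourier–Motzkin elimination. A second derivation in [1] adds five variables that transfer rate between codewords, as in [9], and eliminates these too. The shortest earlier derivation known to us is in the conference version [2], which treats a region with one auxiliary random variable (RV) fewer. It uses a two-way split, takes the error analysis from the general framework of [5], and also ends with an elimination.

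Shorter error analyses are available for other networks. Yassaee, Aref and Gohari [6] let encoders and decoders draw their indices at random, with weights given by likelihoods, and bound the probability of success by Jensen's inequality. They treat, among other problems, Gel'fand–Pinsker coding [10] and Marton coding. Other one-shot approaches appear in [7] and [8].

### Contributions

We prove the full inner bound of [1] directly. The method of analysis is that of [6], although no theorem of [6] is invoked. The code uses superposition and binning, as in [1], and three choices make its analysis short.

- The primary message is not split. Its cloud center is selected by its residue modulo an integer $K$, which is as large as the cognitive receiver can afford. We allow $K$ to exceed the number of primary messages, so there is no rate to optimize or eliminate.
- The cognitive input is drawn afresh for each primary message and each cognitive codeword. This removes the broadcast layer of [1].
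- The primary receiver multiplies its likelihood by the weight that the encoder uses for binning. A single identity then accounts for all of its competing codewords. A weight of this kind is used in the Berger–Tung decoder of [6].

Each of the five inequalities then corresponds to exactly one class of competing codewords. Apart from Jensen's inequality and the law of large numbers, the proof needs only the point-to-point coding theorem, for the edge $R_1=0$.

We also derive the capacity results of [1] for this channel, with their converses. The outer bounds of [1] that contain auxiliary RVs are not needed and are not discussed.

### Paper Organization

Sec. 2 defines the model and Sec. 3 recalls the outer bound. Sec. 4 contains the proof of the inner bound. Sec. 5 and Sec. 6 give its consequences for discrete and Gaussian channels, and Sec. 7 concludes.

## 2 Channel Model

The Cognitive InterFerence Channel with a Common Cognitive Message (CIFC-CCM) is a memoryless channel $P_{Y_1,Y_2|X_1,X_2}$. The messages $W_1,W_2$ are independent and uniform on sets of sizes $M_i=\lceil 2^{NR_i}\rceil$. The input $X_1^N$ is a function of $(W_1,W_2)$, and $X_2^N$ is a function of $W_2$. Receiver 1 decodes $W_1$ and receiver 2 decodes $(W_1,W_2)$. The capacity region is the closure of the set of rate pairs for which the average error probability can be made to vanish as $N\to\infty$.

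In the discrete case all alphabets, including those of auxiliary RVs, are finite. The Gaussian CIFC-CCM is
$$
Y_1=X_1+aX_2+Z_1,\qquad Y_2=bX_1+X_2+Z_2,
$$
with $a\in\mathbb C$, $b\ge0$, $Z_i\sim\mathcal N_{\mathbb C}(0,1)$, and average power constraints $P_1,P_2$.

We write $X=(X_1,X_2)$, $\mathcal C(x)=\log(1+x)$ and $[x]^+=\max\{x,0\}$. Logarithms are in base 2 and rates are nonnegative.

## 3 Outer Bound

The following bound is from [1] and goes back to [14], [15]. We include its standard proof.

**Theorem 1. An Outer Bound for the CIFC-CCM.** *Every pair in the capacity region of a discrete CIFC-CCM satisfies, for some $P_X$,*
$$
R_1\le \min_{i=1,2} I(Y_i;X_1|X_2),\qquad R_1+R_2\le I(Y_2;X). \tag{1}
$$
*Every pair in the capacity region of the Gaussian CIFC-CCM satisfies, for some $\rho\in[0,1]$ and $P=(1-\rho^2)P_1$,*
$$
R_1\le \mathcal C(\min\{1,b^2\}P),\qquad R_1+R_2\le \mathcal C\big(b^2P_1+P_2+2b\rho\sqrt{P_1P_2}\big). \tag{2}
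$$

*Proof.* The channel is memoryless and $X_2^N$ is a function of $W_2$. Fano's inequality therefore gives, for $i=1,2$,
$$
\begin{aligned}
NR_1-o(N)&\le I(Y_i^N;W_1|W_2)\le\textstyle\sum_n I(Y_{i,n};X_{1,n}|X_{2,n}),\\
N(R_1+R_2)-o(N)&\le I(Y_2^N;W_1,W_2)\le\textstyle\sum_n I(Y_{2,n};X_n).
\end{aligned}
$$
The summands are concave in the input distribution, so we may average that distribution over $n$. Compactness gives (1).

In the Gaussian case, define $\rho\in[0,1]$ by $|\mathbb E[X_1X_2^*]|=\rho\sqrt{P_1P_2}$ under the averaged distribution. The best linear estimate of $X_1$ from $X_2$ has mean square error at most $P$. The Gaussian maximum-entropy bound then gives (2). ∎

## 4 Inner Bound

**Theorem 2. The General Inner Bound of [1].** *For a discrete CIFC-CCM and any distribution $P_{U_{1c},U_{2c},U_{2pb},X_1,X_2}$, the capacity region contains all pairs satisfying*
$$
\begin{aligned}
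R_1&\le I(Y_1;U_{1c}|U_{2c})-I(U_{1c};X_2|U_{2c}),\\
R_1&\le I(Y_2;U_{1c},U_{2pb}|U_{2c},X_2),\\
R_1+R_2&\le I(Y_2;U_{2c},X_2,U_{1c},U_{2pb}),\\
R_1+R_2&\le I(Y_1;U_{1c},U_{2c})+I(Y_2;X_2,U_{2pb}|U_{1c},U_{2c}),\\
2R_1+R_2&\le I(Y_1;U_{1c},U_{2c})+I(Y_2;U_{1c},X_2,U_{2pb}|U_{2c})-I(U_{1c};X_2|U_{2c}).
\end{aligned}
$$

*Proof.* Put $U=U_{1c}$, $V=U_{2c}$ and $J=I(U;X_2|V)$. The auxiliary RVs are independent of the outputs given $X$, so replacing $U_{2pb}$ by $X_1$ decreases none of the bounds. It thus suffices to achieve
$$
\begin{aligned}
R_1&\le I(Y_1;U|V)-J, &&\text{(3a)}\\
R_1&\le I(Y_2;X|V,X_2), &&\text{(3b)}\\
R_1+R_2&\le I(Y_2;X), &&\text{(3c)}\\
R_1+R_2&\le I(Y_1;U,V)+I(Y_2;X|U,V), &&\text{(3d)}\\
2R_1+R_2&\le I(Y_1;U,V)+I(Y_2;X|V)-J. &&\text{(3e)}
\end{aligned}
$$

If $R_1=0$, the transmitters, which both know $W_2$, use a point-to-point code for the channel $X\to Y_2$. Otherwise, after lowering $R_1$ by an arbitrarily small amount, we may assume that all five inequalities have slack greater than $3\delta$ for some $\delta>0$. Set
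$$
L=\big\lceil 2^{N(J+\delta)}\big\rceil,\qquad K=\big\lceil 2^{N(I(Y_1;U,V)-J-R_1-2\delta)}\big\rceil .
$$
The exponent of $K$ is positive by (3a).

From now on the RVs denote blocks of length $N$ and $p$ is their i.i.d. distribution. Mutual informations remain single-letter quantities. For $t=(v,u,x_2,x_1)$ define
$$
q(t)=p(v)\,p(u|v)\,p(x_2|v)\,p(x_1|v,u,x_2),\qquad r(t)=\frac{p(u|v,x_2)}{p(u|v)} .
$$
Then $p=rq$. Conditional distributions given null events are fixed arbitrarily.

*Codebook.* Let $k$ range over the residues modulo $K$, which we call clouds. Let $j=(w_1,\ell)$ range over $[1:M_1]\times[1:L]$. Draw the following, each conditionally independent of all earlier draws given the displayed variables:
$$
V_k\sim p(v),\quad U_{k,j}\sim p(u|V_k),\quad X_{2,w_2}\sim p(x_2|V_k),\quad X_{1,w_2,j}\sim p(x_1|V_k,U_{k,j},X_{2,w_2}).
$$
In the last two draws $k=w_2\bmod K$. Each tuple $T_{w_2,j}=(V_k,U_{k,j},X_{2,w_2},X_{1,w_2,j})$ has distribution $q$. A primary message shares its cloud with at most $\lceil M_2/K\rceil-1\le M_2/K$ others.

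*Encoding and decoding.* Transmitter 2 sends $X_{2,w_2}$. The other three nodes each draw an index with probability proportional to a weight, or arbitrarily if all weights vanish.

- Transmitter 1 draws $\ell$ with weight $r(T_{w_2,(w_1,\ell)})$ and sends $X_{1,w_2,(w_1,\ell)}$.
- Receiver 1 draws $(k,j)$ with weight $p(y_1|V_k,U_{k,j})$.
- Receiver 2 draws $(w_2,j)$ with weight $r(T_{w_2,j})\,p(y_2|X_{1,w_2,j},X_{2,w_2})$.

The receivers read the messages off their indices. Let $S_0,S_1,S_2$ be the sums of the weights at these three nodes.

*Error analysis.* Fix $(w_1,w_2)$ and let $P_c$ be the probability, averaged over the codebook, that both receivers draw the transmitted indices. The $L$ values of $\ell$ contribute equally. Let $T=(V,U,X_2,X_1)$ be the tuple with $\ell=1$, let $r=r(T)$, and let $Y_1,Y_2$ be the outputs when its $X$ is sent. Then
$$
P_c\ \ge\ L\,\mathbb E\left[\frac{r}{S_0}\cdot\frac{p(Y_1|V,U)}{S_1}\cdot\frac{r\,p(Y_2|X)}{S_2}\right]
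=\mathbb E_p\left[\frac{L}{S_0}\cdot\frac{p(Y_1|V,U)}{S_1}\cdot\frac{r\,p(Y_2|X)}{S_2}\right]. \tag{4}
$$
Here the integrand on the left is zero when $r=0$. On the right, one factor $r$ has changed the distribution of $T$ from $q$ to $p$. The conditional distribution of the rest of the codebook given $T$ is unchanged. Under $p$, all three numerators are almost surely positive.

We now bound the conditional means of $S_0,S_1,S_2$ given $(T,Y_1,Y_2)$. Any other tuple $T'$ has conditional distribution $q(\cdot|A)$, where $A$ is the list of codewords that it shares with $T$ by construction:
$$
\begin{array}{l|c|c}
\text{index of }T' & A & \text{number of such tuples, at most}\\ \hline
\text{same }w_2,\text{ other }j & (V,X_2) & M_1L\\
\text{other cloud} & \emptyset & M_1M_2L\\
\text{same cloud, other }w_2,\text{ same }j & (V,U) & M_2/K\\
\text{same cloud, other }w_2,\text{ other }j & V & M_1M_2L/K
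\end{array}
$$
In all four cases $p$ and $q$ have the same marginal on $A$, so
$$
r(t')\,q(t'|A)=p(t'|A). \tag{5}
$$
By (5), the weight of $T'$ at receiver 2 has conditional mean $p(Y_2|A)$. Also by (5), with $A=(V,X_2)$, each competing weight at transmitter 1 has conditional mean 1. At receiver 1, a competing weight has conditional mean $p(Y_1|V)$ in the same cloud and $p(Y_1)$ in any other.

The function $1/(s_0s_1s_2)=\exp(-\sum_i\ln s_i)$ is convex. Jensen's inequality, applied to (4) conditionally on $(T,Y_1,Y_2)$, therefore gives
$$
P_c\ \ge\ \mathbb E_p\left[\frac{1}{(1+\tau_0)(1+\tau_1+\tau_2)(1+\tau_3+\tau_4+\tau_5+\tau_6)}\right], \tag{6}
$$
with the $\tau_i$ listed below. Under $p$ the letters of $(T,Y_1,Y_2)$ are i.i.d. By the law of large numbers, $\frac1N\log\tau_i$ converges in probability to the value in the second column.
$$
\begin{array}{l|l|l}
\text{ratio} & \text{limit} & \text{negative by}\\ \hline
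\tau_0=r/L & -\delta & \text{choice of }L\\[4pt]
\tau_1=KM_1L\,\dfrac{p(Y_1)}{p(Y_1|V,U)} & -\delta & \text{choice of }K\\[10pt]
\tau_2=M_1L\,\dfrac{p(Y_1|V)}{p(Y_1|V,U)} & R_1+J-I(Y_1;U|V)+\delta & \text{(3a)}\\[10pt]
\tau_3=M_1L\,\dfrac{p(Y_2|V,X_2)}{r\,p(Y_2|X)} & R_1-I(Y_2;X|V,X_2)+\delta & \text{(3b)}\\[10pt]
\tau_4=M_1M_2L\,\dfrac{p(Y_2)}{r\,p(Y_2|X)} & R_1+R_2-I(Y_2;X)+\delta & \text{(3c)}\\[10pt]
\tau_5=\dfrac{M_2}{K}\,\dfrac{p(Y_2|V,U)}{r\,p(Y_2|X)} & R_1+R_2-I(Y_1;U,V)-I(Y_2;X|U,V)+2\delta & \text{(3d)}\\[10pt]
\tau_6=\dfrac{M_1M_2L}{K}\,\dfrac{p(Y_2|V)}{r\,p(Y_2|X)} & 2R_1+R_2+J-I(Y_1;U,V)-I(Y_2;X|V)+3\delta & \text{(3e)}
\end{array}
$$
Thus every $\tau_i$ tends to zero in probability, and the right side of (6) tends to 1. This bound does not depend on the messages. Realize the three random draws with independent seeds. Some fixed codebook and fixed seeds do at least as well on average over the messages, and they define a deterministic code. ∎

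**Remark.** A split of $W_2$ forces the rate of its common part to be at most $R_2$, whereas nothing above requires $K\le M_2$. Unused clouds burden only receiver 1, and $K$ is chosen so that this receiver can still decode.

**Corollary 3. Inner Bound for the Gaussian Case.** *For the Gaussian CIFC-CCM, the region (3) lies in the capacity region for any distribution of $(V,U,X)$ with $\mathbb E|X_i|^2\le P_i$ and $J<\infty$.*

*Proof.* Read $p(y_i|\cdot)$ as a Lebesgue density and $r$ as the density of $P_{U|V,X_2}$ with respect to $P_{U|V}$, which exists because $J<\infty$. All mutual informations in the proof above are finite, so only the power constraints need attention.

Fix $\epsilon>0$ and count a success only if the transmitted blocks satisfy $\|X_i\|^2\le N(1+\epsilon)P_i$ for $i=1,2$. This inserts into (4) and (6) an indicator that depends only on $T$ and tends to 1 in probability. Each transmitter replaces its violating codewords by zero and appends $\lceil\epsilon N\rceil$ silent symbols. Let $\epsilon\to0$.

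When $R_1=0$, the transmitters send scaled copies of one Gaussian codeword and achieve $\mathcal C((b\sqrt{P_1}+\sqrt{P_2})^2)\ge I(Y_2;X)$. ∎

The two special cases that we need are as follows.

**Corollary 4. Superposition Only and Binning Only.** *The capacity region contains the regions*
$$
R_1\le\min_i I(Y_i;X_1|X_2),\qquad R_1+R_2\le\min_i I(Y_i;X) \tag{7}
$$
*and*
$$
\begin{aligned}
R_1&\le\min\{I(Y_1;U)-I(U;X_2),\ I(Y_2;X_1|X_2)\},\\
R_1+R_2&\le I(Y_2;X)-[I(Y_2;U)-I(Y_1;U)]^+,
\end{aligned} \tag{8}
$$
*for any $P_{U,X}$. In the Gaussian case we require $\mathbb E|X_i|^2\le P_i$ and, for (8), $I(U;X_2)<\infty$.*

*Proof.* For (7), take $V=X_2$ and $U=X_1$. Then (3e) is the sum of (3b) and (3d). For (8), take $V$ constant. Then (3e) is the sum of (3a) and (3c), and $I(Y_2;X|U)=I(Y_2;X)-I(Y_2;U)$ in (3d). ∎

## 5 Capacity Results

**Theorem 5. Capacity in Three Regimes [1].** *The capacity region of a discrete CIFC-CCM is the union of the regions (1) over $P_X$ in each of the following cases.*

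1. *"Very strong interference": $I(Y_2;X)\le I(Y_1;X)$ for all $P_X$.*
2. *"Primary decodes cognitive": $I(Y_1;U)\ge I(Y_2;U)$ and $I(U;X_2|Y_1)=0$ for all distributions $P_UP_{X_2}P_{X_1|U,X_2}$.*
3. *Semi-deterministic: $Y_1$ is a function of $X$. Here $I(Y_1;X_1|X_2)=H(Y_1|X_2)$.*

*Proof.* The converse is Theorem 1. For achievability, fix $P_X$. In case 1, (7) coincides with (1).

In case 2 we use the functional representation of $X_1$ [16, App. B]. Let $U=(U_{x_2})_{x_2\in\mathcal X_2}$ be independent of $X_2$, with components $U_{x_2}\sim P_{X_1|X_2=x_2}$, and set $X_1=U_{X_2}$. The hypotheses apply to this $U$. Since $I(U;X_2)=I(U;X_2|Y_1)=0$,
$$
I(Y_1;U)=I(Y_1,X_2;U)=I(Y_1;U|X_2)=I(Y_1;X_1|X_2).
$$
Hence (8) coincides with (1).

In case 3, take $U=Y_1$. Then $I(Y_1;U)-I(U;X_2)=H(Y_1|X_2)$ and $I(Y_2;U)\le H(Y_1)=I(Y_1;U)$, so (8) again coincides with (1). ∎

## 6 The Gaussian Channel

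Given $\rho$ in (2), we use the inputs
$$
X_2\sim\mathcal N_{\mathbb C}(0,P_2),\qquad X_1=X'+cX_2,\qquad c=\rho\sqrt{P_1/P_2},
$$
with $X'\sim\mathcal N_{\mathbb C}(0,P)$ independent of $X_2$. If $P_2=0$, it suffices to consider $\rho=c=0$. For these inputs (1) evaluates to (2).

Let $\lambda=P/(1+P)$ and $s=a+c$. For $P>0$ and $\kappa\ge0$, take
$$
U=X'+\lambda sX_2+\tilde Z,\qquad \tilde Z\sim\mathcal N_{\mathbb C}(0,\kappa\lambda),
$$
with $\tilde Z$ independent of everything else. This is Costa's auxiliary RV [11] with added noise. The idea of adding noise is from [12], where it is also noted that its variance could be optimized.

The variable $U-\lambda Y_1=(1-\lambda)X'-\lambda Z_1+\tilde Z$ has variance $(1+\kappa)\lambda$, and $\operatorname{Var}(U|X_2)=P+\kappa\lambda\ge(1+P)\lambda$. Therefore
$$
\operatorname{Var}(U|Y_1)\le(1+\kappa)\lambda,\qquad I(Y_1;U)-I(U;X_2)\ge\mathcal C(P)-\log(1+\kappa). \tag{9}
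$$

We also use two points on the axes, achieved by silencing transmitter 2 and by beamforming, respectively:
$$
\big(\mathcal C(\min\{1,b^2\}P_1),\,0\big),\qquad \big(0,\,\mathcal C((b\sqrt{P_1}+\sqrt{P_2})^2)\big). \tag{10}
$$
Their nonzero coordinates bound $R_1$ and $R_2$ throughout (2).

### 6.1 Constant Gap and Constant Factor

**Theorem 6. Approximate Capacity.** *Let $\varphi=(1+\sqrt5)/2$ and $\gamma=\log\varphi<0.695$. For any Gaussian CIFC-CCM and any $(R_1,R_2)$ in the outer bound (2), the capacity region contains*
$$
([R_1-1]^+,\,R_2),\qquad ([R_1-\gamma]^+,\,[R_2-\gamma]^+),\qquad (R_1/2,\,R_2/2).
$$

*Proof.* The third pair is dominated by the midpoint of the two points in (10). This is the time-sharing argument of [12]. If either of the first two pairs has a zero coordinate, it is dominated by a point in (10). We may thus assume that its coordinates are positive, and in particular that $P>0$.

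For $\kappa>0$ we have $\operatorname{Var}(U|Y_2)\ge\operatorname{Var}(\tilde Z)=\kappa\lambda$. By (9),
$$
I(Y_2;U)-I(Y_1;U)=\log\frac{\operatorname{Var}(U|Y_1)}{\operatorname{Var}(U|Y_2)}\le\log(1+1/\kappa).
$$
Relative to (2), the region (8) therefore loses at most $\log(1+\kappa)$ in $R_1$ and at most $\log(1+1/\kappa)$ in $R_1+R_2$. For $\kappa=1$ both losses equal 1, which gives the first pair. For $\kappa=1/\varphi$ they equal $\gamma$ and $2\gamma$, which gives the second. ∎

The first and third pairs are the one-bit and factor-two results of [1].

### 6.2 Exact Capacity

The conditions below are those of [1], which takes them from [13].

**Corollary 7. Gaussian Capacity in Two Regimes.** *The outer bound (2) is the capacity region if*
$$
(|a|^2-1)P_2-(b^2-1)P_1\ge2|a-b|\sqrt{P_1P_2}, \tag{11}
$$
*or if, for both $\rho=0$ and $\rho=1$,*
$$
\big(1+(1-\rho^2)P_1\big)P_2|1-ab|^2\ \ge\ (b^2-1)\big(1+P_1+|a|^2P_2+2\rho\operatorname{Re}\{a\}\sqrt{P_1P_2}\big). \tag{12}
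$$

*Proof.* Under (11), $\operatorname{Var}(Y_1)\ge\operatorname{Var}(Y_2)$ for every $\rho$, so (7) coincides with (2).

Now assume (12). The difference $\Delta(\rho)$ between its left and right sides is concave in $\rho$, hence nonnegative on $[0,1]$. The case $P=0$ is covered by (10). For $P>0$, take $\kappa=0$ and put $g=1+bc$, so that $Y_2=bX'+gX_2+Z_2$. Then
$$
\begin{aligned}
\operatorname{Var}(Y_2)&=1+b^2P+|g|^2P_2,\\
\operatorname{Var}(Y_2)\operatorname{Var}(U|Y_2)&=P+\lambda^2|s|^2P_2+PP_2|g-b\lambda s|^2 .
\end{aligned}
$$
Expanding, and using $g-bs=1-ab$, gives
$$
\operatorname{Var}(Y_2)\big(\operatorname{Var}(U|Y_2)-\lambda\big)=\lambda^2\Delta(\rho)\ge0 .
$$
Together with (9), this shows that $I(Y_2;U)\le I(Y_1;U)$ and that (8) contains (2). ∎

## 7 Conclusion

The general inner bound for the CIFC-CCM follows from one code with explicit parameters. The bin size is set by the cognitive transmitter and the number of clouds by the cognitive receiver. The five rate inequalities then control the five remaining terms in (6). The discrete capacity results and the Gaussian approximations of [1] follow by choosing the auxiliary RVs. The exact capacity region of a general CIFC-CCM is not determined here.
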